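# A Short Proof of Model Consistency for Mirror-Stratifiable Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the irrepresentable condition fails, a regularized least-squares estimator may select a larger model than the true one. Fadili, Garrigos, Malick and Peyré proved that, for mirror-stratifiable regularizers, a dual certificate limits this enlargement, both for empirical minimizers and for the iterates of stochastic proximal algorithms. We give a short proof of both theorems. One convexity inequality, used at two scales, yields primal and then dual convergence. It replaces the Fenchel dual problems, recession functions and pseudo-inverse perturbation theory of the original argument. Since the proof covers every point with a small optimality residual, the algorithmic theorem follows without a convergence analysis of the algorithm.

## 1 Introduction

**Learning with a convex penalty.** Let $(\mathbf x,\mathbf y)$ be a square-integrable random pair in $\mathbb R^p\times\mathbb R$, and put $C=\mathbb E[\mathbf x\mathbf x^\top]$ and $u=\mathbb E[\mathbf y\mathbf x]$. The minimizers of the risk $\mathbb E[(\langle \mathbf x,w\rangle-\mathbf y)^2]$ are the solutions of $Cw=u$, where $C$ may be singular. A proper, lower semicontinuous (l.s.c.) convex function $R:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ selects a target $w_0$ among them through
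$$
\min\{R(w) : Cw=u\}. \tag{$\mathrm P_0$}
$$
Given i.i.d. copies $(x_i,y_i)_{i\ge1}$ of $(\mathbf x,\mathbf y)$ and a parameter $\lambda_n>0$, one estimates $w_0$ by solving
$$
\min_{w\in\mathbb R^p}F_n(w):=\lambda_nR(w)+h_n(w),\qquad h_n(w):=\frac1{2n}\sum_{i=1}^n(\langle x_i,w\rangle-y_i)^2. \tag{$\mathrm P_n$}
$$

**Locating the model of the estimator.** Model consistency asks whether the estimator has the structure of $w_0$, such as its support or rank. The classical answers require an irrepresentable condition (Zhao and Yu, 2006; Bach, 2008; Vaiter et al., 2018). Fadili, Garrigos, Malick and Peyré (2019), cited below as FGMP, showed that without this condition the selected model still lies between two explicit ones. Our first aim is a direct proof of that result, their Theorem 1.

**Locating the model of the iterates.** Theorem 2 of FGMP gives the same bounds for stochastic proximal-gradient iterates, by first proving that they converge. Our second aim is to remove that step. We allow a residual of size $\lambda_n^2$ in the optimality condition of $(\mathrm P_n)$, which adds one term to one inequality and covers the iterates as well.

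**Paper organization.** Section 2 contains the definitions. Section 3 states the theorems and compares the proof with earlier ones. Section 4 gives the complete proofs, and Section 5 works out two small examples.

## 2 Low-complexity models

**Strata.** A *stratification* of a set is a finite partition into pieces, called strata, such that $M\cap\operatorname{cl}M'\neq\emptyset$ implies $M\subset\operatorname{cl}M'$. Strata are compared by
$$
M\le M'\iff M\cap\operatorname{cl}M'\ne\emptyset. \tag{1}
$$

**Mirror-stratifiable regularizers.** Write $R^*$ for the convex conjugate of $R$ and $\operatorname{ri}$ for the relative interior. For $S\subset\mathbb R^p$, let $\mathcal J_R(S)=\bigcup_{w\in S}\operatorname{ri}\partial R(w)$.

**Definition 1** (Fadili, Malick and Peyré, 2018, Definition 4)**.** The function $R$ is *mirror-stratifiable* with respect to stratifications $\mathcal M$ of $\operatorname{dom}\partial R$ and $\mathcal M^*$ of $\operatorname{dom}\partial R^*$ if $\mathcal J_R$ is a bijection from $\mathcal M$ onto $\mathcal M^*$ with inverse $\mathcal J_{R^*}$, and
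$$
M\le M'\iff \mathcal J_R(M')\le\mathcal J_R(M)\qquad(M,M'\in\mathcal M). \tag{2}
$$

We write $M_w\in\mathcal M$ for the stratum containing $w$, and $M^*_\eta\in\mathcal M^*$ for the one containing $\eta$.

**Example 1.** For $R=\|\cdot\|_1$, group the vectors $w$ by their support and the vectors $\eta\in[-1,1]^p$ by the set $\{j:|\eta_j|=1\}$. Then $\mathcal J_R$ pairs the strata with the same index set, and $M_w\le M_{w'}$ means $\operatorname{supp}w\subset\operatorname{supp}w'$.

## 3 Main results

Let $V=\operatorname{Im}C$, and let $C^\dagger$ be the pseudo-inverse of $C$. On $V$, the formula $\|\eta\|_\dagger=\langle C^\dagger\eta,\eta\rangle^{1/2}$ defines a Euclidean norm. The *dual certificate* is
$$
\eta_0=\operatorname{argmin}\{\|\eta\|_\dagger:\eta\in\partial R(w_0)\cap V\}. \tag{$\mathrm D_0$}
$$
Like the statements in FGMP, ours involve $\eta_0$ and so presuppose that $\partial R(w_0)\cap V$ is nonempty. This is automatic when $R$ is finite-valued. The set is closed and convex, so its point of least norm exists and is unique.

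The standing hypotheses are
$$
\begin{cases}
R\text{ is mirror-stratifiable, and }w_0\text{ is the only solution of }(\mathrm P_0),\\
\mathbb E\|\mathbf x\|^4<\infty,\quad \mathbb E|\mathbf y|^4<\infty,\\
\lambda_n\to0,\quad \lambda_n\sqrt{n/\log\log n}\to\infty.
\end{cases}\tag{$\mathrm H_{\mathrm M}$}
$$
FGMP also assume that $R$ is bounded below, which we do not need.

### 3.1 Model consistency for the regularized estimator

**Theorem 1.** *Assume $(\mathrm H_{\mathrm M})$. Almost surely, there is an $N$ such that, for all $n\ge N$, every solution $w$ of $(\mathrm P_n)$ satisfies*
$$
M_{w_0}\le M_w\le\mathcal J_{R^*}(M^*_{\eta_0}). \tag{3}
$$
*More generally, for $n\ge N$, (3) holds at every $w$ such that $\partial F_n(w)$ contains a vector of norm at most $\lambda_n^2$.*

The first assertion is Theorem 1 of FGMP. For the $\ell_1$ norm, it says that the selected support contains that of $w_0$ and is contained in $\{j:|(\eta_0)_j|=1\}$. The threshold $N$ depends on the sample, and Section 5 shows that this is unavoidable.

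### 3.2 Model consistency for stochastic proximal iterates

Fix $n$ and the sample, and put $C_n=\frac1n\sum_{i=1}^nx_ix_i^\top$. The relaxed stochastic proximal-gradient method is
$$
\begin{cases}
g^k=(\langle x_{i(k)},w^k\rangle-y_{i(k)})\,x_{i(k)}+\varepsilon^k,\\
z^k=\operatorname{prox}_{\gamma_k\lambda_nR}(w^k-\gamma_kg^k),\\
w^{k+1}=(1-\alpha_k)w^k+\alpha_kz^k.
\end{cases}\tag{RSPG}
$$
Here $\operatorname{prox}_f(a)$ is the minimizer of $f+\frac12\|\cdot-a\|^2$. The index $i(k)$ is uniform on $\{1,\dots,n\}$ and independent of $\mathcal F_k=\sigma(w^1,\dots,w^k)$. The random correction $\varepsilon^k$ allows for variance reduction, as in SAGA and Prox-SVRG. With probabilities referring to the randomness of the algorithm, we assume
$$
\begin{cases}
0<\alpha_k\le1,\quad \gamma_k>0,\quad\gamma_k\|C_n\|\le2,\\
\mathbb E[\varepsilon^k\mid\mathcal F_k]=0,\quad g^k-\mathbb E[g^k\mid\mathcal F_k]\to0\ \text{ a.s.},\\
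\|w^{k+1}-w^k\|=o(\alpha_k\gamma_k)\ \text{ a.s.}
\end{cases}\tag{$\mathrm H_{\mathrm A}$}
$$

**Theorem 2.** *Assume $(\mathrm H_{\mathrm M})$. For almost every sample, the following holds for all $n\ge N$, with $N$ as in Theorem 1. If (RSPG) satisfies $(\mathrm H_{\mathrm A})$, then almost surely*
$$
M_{w_0}\le M_{z^k}\le\mathcal J_{R^*}(M^*_{\eta_0})\quad\text{for all sufficiently large }k.
$$

This contains Theorem 2 of FGMP. Their hypotheses include $(\mathrm H_{\mathrm A})$, together with variance bounds $\operatorname{Var}[g^k\mid\mathcal F_k]\le\sigma_k^2$ such that $\sum_k\alpha_k\gamma_k^2\sigma_k^2<\infty$.

### 3.3 Relation to previous results

**The earlier proof.** The only proof we know of these theorems is that of FGMP. We keep its plan, which comes from Fadili, Malick and Peyré (2018): show that the estimator and a subgradient at it converge to $(w_0,\eta_0)$, then take closures of strata. The second step is short, and we reproduce the argument of Theorem 1 of the 2018 paper for it.

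The difficulty lies in the first step. FGMP introduce a penalized population problem, bound its distance to $(\mathrm P_n)$, and follow its dual solution as $\lambda\to0$ by comparing dual objectives, as in Duval and Peyré (2015, Proposition 1). The table shows what replaces each part of their argument.

| Task | FGMP | Here |
|---|---|---|
| Handle a singular $C$ | Rank stabilization and $C_n^\dagger\to C^\dagger$ | Project onto $V$ |
| Bound the estimators | Calculus of recession functions | Normalize the error |
| Prove dual convergence | An auxiliary problem, a comparison lemma and three Fenchel duals | Rescale the inequality already used for primal convergence |
| Treat the iterates | Stochastic quasi-Fejér convergence theory | Compute the residual |

**Origin of the ingredients.** The individual devices are classical.

- Pulling a point back along a segment, to avoid an a priori bound, is standard in convex M-estimation (Hjort and Pollard, 1993).
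- Our dual step adapts the proof that Yosida approximations converge to the element of least norm (Brézis, 1973, Proposition 2.6). That is the case $C_n=I$ with no noise or residual.
- Testing optimality against a certificate is familiar from Bregman-distance estimates (Burger and Osher, 2004). The error divided by $\lambda_n$ is studied by Bach (2008) for the trace norm.
- The reduction to deterministic sequences, and the use of uniqueness to identify primal cluster points, appear in Vaiter et al. (2018) and in FGMP. The latter also observe that $x_i\in V$.
- Vanishing residuals are used by Poon et al. (2018) to prove identification for stochastic methods under non-degeneracy.

Our contribution is to combine these into one argument that works directly on $(\mathrm P_n)$, with a singular perturbed covariance and an inexact optimality condition.

## 4 Proofs

We use the following textbook facts. The first three are in Rockafellar (1970, Theorems 23.8 and 25.1, 24.4, and 6.3, respectively).

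- If $q$ is convex and differentiable on $\mathbb R^p$ and $\lambda>0$, then $\partial(\lambda R+q)=\lambda\,\partial R+\nabla q$.
- The graph of $\partial R$ is closed.
- A convex subset of $\mathbb R^p$ lies in the closure of its relative interior.
- The average of $n$ i.i.d. integrable real variables converges almost surely to their mean. If they are centered and square-integrable, it is almost surely $O(\sqrt{\log\log n/n})$, by the law of the iterated logarithm (Hartman and Wintner, 1941).

**The sample.** Let $P$ be the orthogonal projector onto $V$, and let $Q=I-P$. We have
$$
\nabla h_n(w)=C_n(w-w_0)-b_n,\qquad b_n:=\frac1n\sum_{i=1}^n(y_i-\langle x_i,w_0\rangle)x_i .
$$
Almost surely,
$$
C_n\to C,\qquad b_n/\lambda_n\to0,\qquad x_i\in V\ \text{ for all }i. \tag{4}
$$
The first claim is the law of large numbers. The second follows from the law of the iterated logarithm in each coordinate: the summands of $b_n$ have mean $u-Cw_0=0$, and they are square-integrable by the moment assumptions. The third holds because $\mathbb E\|Q\mathbf x\|^2=\operatorname{tr}(QCQ)=0$.

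From now on, fix a sample satisfying (4). In particular, $Qb_n=0$ and $C_n=PC_nP$.

**Proposition 1.** *For $n$ in an infinite set of integers, let $\eta_n\in\partial R(w_n)$ be such that $r_n:=\lambda_n\eta_n+\nabla h_n(w_n)$ has norm at most $\lambda_n^2$. Then $(w_n,\eta_n)\to(w_0,\eta_0)$.*

*Proof.* Put $d_n=w_n-w_0$ and $e_n=(b_n+r_n)/\lambda_n$. Then
$$
\eta_n=e_n-C_nd_n/\lambda_n,\qquad e_n\to0. \tag{5}
$$
For $0<t\le1$, use in turn the subgradient inequality at $w_0$, convexity, and the subgradient inequality at $w_n$:
$$
\langle\eta_0,td_n\rangle\le R(w_0+td_n)-R(w_0)\le t\big(R(w_n)-R(w_0)\big)\le\langle\eta_n,td_n\rangle. \tag{6}
$$

*Primal convergence.* Take $t=1/(1+\|d_n\|)$ and $s_n=td_n$, so that $\|s_n\|<1$. Since $\langle C_nd_n,s_n\rangle\ge\langle C_ns_n,s_n\rangle\ge0$, (5) and (6) give
$$
-\|\eta_0\|\le R(w_0+s_n)-R(w_0)\le\|e_n\|-\langle C_ns_n,s_n\rangle/\lambda_n .
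$$
Let $s$ be a cluster point of $(s_n)$. The outer terms show that $\langle C_ns_n,s_n\rangle=O(\lambda_n)$, so $\langle Cs,s\rangle=0$, that is, $Cs=0$. The second inequality and lower semicontinuity give $R(w_0+s)\le R(w_0)$. Thus $w_0+s$ solves $(\mathrm P_0)$, and $s=0$ by uniqueness. Hence $s_n\to0$, and $d_n=s_n/(1-\|s_n\|)\to0$.

*Dual convergence.* Put $v_n=-Pd_n/\lambda_n\in V$. Then
$$
d_n=Qd_n-\lambda_nv_n,\qquad \eta_n=e_n+C_nv_n,\qquad Q(\eta_n-\eta_0)=Qr_n/\lambda_n .
$$
The outer terms of (6) say that $\langle\eta_n-\eta_0,d_n\rangle\ge0$. Substituting and dividing by $\lambda_n$, we get
$$
\langle e_n+C_nv_n-\eta_0,\,v_n\rangle\le\frac{\langle Qr_n,d_n\rangle}{\lambda_n^2}\le\|d_n\|\longrightarrow0. \tag{7}
$$
As $C$ is positive definite on $V$ and $C_n\to C$, there is a $c>0$ such that, for large $n$,
$$
c\|v_n\|^2\le\langle C_nv_n,v_n\rangle\le\|\eta_0-e_n\|\,\|v_n\|+\|d_n\|.
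$$
So $(v_n)$ is bounded. Let $v\in V$ be a cluster point. Along the corresponding subsequence $\eta_n\to\eta:=Cv$, and $\eta\in\partial R(w_0)\cap V$ because $\partial R$ has a closed graph. Since $v=C^\dagger\eta$, the limit of (7) and the Cauchy–Schwarz inequality give
$$
\|\eta\|_\dagger^2\le\langle\eta_0,C^\dagger\eta\rangle\le\|\eta_0\|_\dagger\|\eta\|_\dagger .
$$
By $(\mathrm D_0)$, this forces $\eta=\eta_0$. Therefore $v_n\to C^\dagger\eta_0$ and $\eta_n\to\eta_0$. ∎

**Proof of Theorem 1.** A solution $w$ of $(\mathrm P_n)$ has $0\in\partial F_n(w)$, so it suffices to prove the second assertion. Suppose that it fails. By the sum rule, for infinitely many $n$ there is then a pair $(w_n,\eta_n)$ as in Proposition 1 with $w_n$ violating (3). There are finitely many strata, so after passing to a subsequence all the $w_n$ lie in one stratum $M$. Then
$$
w_n\in M,\qquad \eta_n\in\partial R(w_n)\subset\operatorname{cl}\operatorname{ri}\partial R(w_n)\subset\operatorname{cl}\mathcal J_R(M).
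$$
Proposition 1 gives $w_0\in\operatorname{cl}M$ and $\eta_0\in\operatorname{cl}\mathcal J_R(M)$. By (1), $M_{w_0}\le M$ and $M^*_{\eta_0}\le\mathcal J_R(M)$. By (2), the latter means $M\le\mathcal J_{R^*}(M^*_{\eta_0})$. So the $w_n$ satisfy (3), a contradiction. ∎

**Proof of Theorem 2.** Fix $n\ge N$. By the choice of $i(k)$ and $(\mathrm H_{\mathrm A})$, we have $\mathbb E[g^k\mid\mathcal F_k]=\nabla h_n(w^k)$, and $\xi^k:=g^k-\nabla h_n(w^k)\to0$ almost surely. The optimality condition for the proximal step is
$$
(w^k-z^k)/\gamma_k-g^k\in\lambda_n\partial R(z^k).
$$
Add $\nabla h_n(z^k)=\nabla h_n(w^k)-C_n(w^k-z^k)$ and use $w^k-z^k=(w^k-w^{k+1})/\alpha_k$. This gives
$$
(I-\gamma_kC_n)\,\frac{w^k-w^{k+1}}{\alpha_k\gamma_k}-\xi^k\in\partial F_n(z^k).
$$
The eigenvalues of $\gamma_kC_n$ lie in $[0,2]$, so $\|I-\gamma_kC_n\|\le1$. By $(\mathrm H_{\mathrm A})$, the vector on the left tends to $0$ almost surely. Its norm is therefore eventually at most $\lambda_n^2$, and Theorem 1 applies to $z^k$. ∎

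**Remark 1 (Existence of solutions).** Problem $(\mathrm P_n)$ does have solutions for large $n$. Proposition 1 makes no use of strata, so it also applies to $R$ plus the indicator function of the closed unit ball $B$ centered at $w_0$. This changes neither $w_0$ nor $\eta_0$. Minimizers of $F_n$ over $B$ exist by compactness and converge to $w_0$ by the proposition. They are eventually interior to $B$, and are then global minimizers by convexity.

## 5 Illustrations for sparse regularization

Take $R=\|\cdot\|_1$, with the strata of Example 1.

**The role of probability.** Let $p=1$ and $\mathbf x=1$, and let $\mathbf y$ be standard Gaussian. Then $w_0=\eta_0=0$, and both extreme strata in (3) equal $\{0\}$. The estimator vanishes exactly when $|b_n|\le\lambda_n$. This fails with positive probability for every $n$, so $N$ cannot be deterministic. Moreover, applying Theorem 1 to $(\lambda_n/j)_n$ for each integer $j\ge1$ gives $b_n/\lambda_n\to0$ almost surely. In this example, the theorem thus implies the one estimate that we took from the law of the iterated logarithm.

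**An enlarged support.** Let $\mathbf x$ be centered Gaussian with covariance $C=\begin{pmatrix}1&2\\2&5\end{pmatrix}$. Let $w_0=(1,0)$, and let $\mathbf y$ be $\langle\mathbf x,w_0\rangle$ plus independent standard Gaussian noise. The subgradients at $w_0$ are the vectors $(1,a)$ with $|a|\le1$, and $\|(1,a)\|_\dagger^2=5-4a+a^2$. Hence $\eta_0=(1,1)$. The limit $v_n\to C^{-1}\eta_0=(3,-1)$ from the proof of Proposition 1 shows that the estimator is almost surely
$$
(1-3\lambda_n,\ \lambda_n)+o(\lambda_n).
$$
Its support is eventually $\{1,2\}$. Exact model consistency fails, and the upper bound in (3) is attained.

## 6 Conclusion

Both consistency theorems of FGMP follow from inequality (6). Applied to the normalized error, it identifies $w_0$. Applied to the error divided by $\lambda_n$, it identifies $\eta_0$. The argument requires only a residual of norm at most $\lambda_n^2$, so the same bounds on the model hold for any solver that reaches this accuracy.
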